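# The Extremal Index of Reversible Network Sampling Processes: Sharp Copula Bounds and Exact Formulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** Avrachenkov, Markovich and Sreedharan showed that, under the conditions $D(u_n)$ and $D''(u_n)$, a sampled sequence has extremal index $C'(1,1)-1$, where $C$ is the copula of two consecutive samples. We remove $D''(u_n)$ for functions of reversible Markov chains. The quantity $C'(1,1)-1$ is the arithmetic mean of an explicit transform of the tail copula. We prove that the possible extremal indices are exactly the numbers between zero and the *geometric* mean of that transform. Under mild mixing, a condition on three consecutive samples is necessary and sufficient for the upper end to be attained. We then obtain an exact formula for the random walk on the local model of a degree-correlated random graph, including the effect of backtracking. For bivariate Pareto degrees, the index is strictly smaller than the previously reported value $1-2^{-\gamma}$.

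**Keywords:** network sampling, extremal index, tail copula, reversible Markov chain, Szegő's theorem.

## 1 Introduction

A large network is usually explored by a random walk that records a characteristic $X_t$ of each visited node, such as its degree. Neighbours resemble each other and the walk revisits nodes, so large values come in clusters. The extremal index (EI) measures how much this delays the discovery of a large value.

Let $u_n$ be thresholds with $p=p_n=\mathbb P(X_0>u_n)\to0$, and let $T=\min\{t\ge0:X_t>u_n\}$. The network may depend on $n$.

**Definition 1.** The sampling process has extremal index $\theta$ if $\mathbb P(pT>t)\to e^{-\theta t}$ for all $t>0$.

For a fixed sequence with continuous marginal we require this for every $p_n\to0$. It is then Leadbetter's definition: $\mathbb P(\max_{t\le n}X_t\le u_n)\to e^{-\theta\tau}$ whenever $np_n\to\tau$.

Building on [13], Avrachenkov, Markovich and Sreedharan [1, Proposition 1] proved that

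$$\theta=C'(1,1)-1 \tag{1}$$

under $D(u_n)$ and $D''(u_n)$. Here $C'$ is the derivative of the copula of $(X_0,X_1)$ along the diagonal; see also [9]. Condition $D''(u_n)$ forbids a second upcrossing within a cluster, which a random walk typically makes.

The known ways around this condition use more than the bivariate law. The conditions $D^{(k)}(u_n)$ of [6] lead to $k$-dimensional laws, and the formulas of [17, 4, 5] involve the whole cluster. If $X_t$ is itself a suitably regular Markov chain, the EI is given by its tail chain [11, 22, 18, 12]. Sampled degrees, however, are only a function of a Markov chain. Links between the EI and geometric ergodicity are studied in [20].

### Our contributions

We treat *reversible samplers*, that is, arbitrary functions of stationary reversible Markov chains. They include the simple random walk (RW), the random walk with jumps (RWJ) of [3], and Metropolis walks. Let $\Lambda$ be the tail copula of $(X_0,X_1)$, and put

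$$\psi(\omega)=\Big(\tfrac14+\omega^2\Big)\int_{\mathbb R}\Lambda(e^{z/2},e^{-z/2})\cos(\omega z)\,dz,\qquad m(d\omega)=\frac{d\omega}{2\pi(\frac14+\omega^2)}. \tag{2}$$

The measure $m$ is a probability, and the right side of (1) equals $\int(1-\psi)\,dm$. We replace it by

$$\theta_\Lambda=\exp\int\log(1-\psi)\,dm .$$

- Without any mixing condition, $\theta\le\theta_\Lambda\le C'(1,1)-1$. The second inequality is strict unless $\Lambda$ is a multiple of $\min(x,y)$.
- Under hypotheses weaker than those of (1), $\theta=\theta_\Lambda$ if and only if a condition on three consecutive samples holds (Theorem 1). For reversible samplers this contains (1).
- Every value in $[0,\theta_\Lambda]$ occurs (Theorem 2).
- The bivariate copulas at all lags give a lower bound, which is exact under a homogeneity condition (Theorem 3).
- For the walk on the local model of a degree-correlated graph, $\theta=\exp\int\log(1-\beta-\psi)\,dm$, where $\beta$ is a backtracking probability (Theorem 4).

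Our tools are the Dirichlet and Thomson principles [2, Chapter 3] and Szegő's theorem [10]. For regular Markov chains, the value $\theta_\Lambda$ is a form of the known tail chain answer (Remark 1). To our knowledge, its role as the exact maximum over all reversible samplers, the criterion for equality, and Theorems 3 and 4 are new. PageRank is in general not reversible and is not covered.

Section 2 contains the general results. Section 3 treats degree correlations, Section 4 gives an application to hitting times, and Section 5 concludes.

## 2 Calculation of Extremal Index (EI)

Let $(Y_t)$ be a stationary Markov chain with marginal $\mu$ and transition operator $P$, self-adjoint on $L^2(\mu)$. Let $X_t$ be a function of $Y_t$. Everything may depend on $n$.

The *rank* $U_t=U(Y_t)$ is $1-F(X_t)$ when the marginal distribution function $F$ is continuous. Otherwise we break ties with i.i.d. uniform variables appended to the state, which preserves reversibility. Thus $U_t$ is uniform on $(0,1)$, and the exceedance set is $A=\{U\le p\}$. Write $\mathbb P_A=\mathbb P(\cdot\mid Y_0\in A)$ and $T^+=\min\{t\ge1:Y_t\in A\}$.

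The tail copula at lag $k$ is

$$\Lambda_k(x,y)=\lim_n p^{-1}\mathbb P(U_0\le px,\ U_k\le py),\qquad x,y>0 .$$

When we say that it exists, we include homogeneity of degree one. This is automatic for a fixed sequence when the limit is taken as $p\downarrow0$. We assume throughout that $\Lambda=\Lambda_1$ exists, and set $\chi=\Lambda(1,1)$. Then $C'(1,1)-1=1-\chi$. Define $\psi_k$ from $\Lambda_k$ as in (2).

The next three conditions concern a fixed sequence with $np_n\to\tau$.

**Condition $D(u_n)$.** There are $1\le l_n=o(n)$ and $\alpha_n\to0$ with the following property. If $I,I'\subset\{1,\dots,n\}$ and $\min I'-\max I>l_n$, then the indicators of $\{\max_IX_t\le u_n\}$ and $\{\max_{I'}X_t\le u_n\}$ have covariance at most $\alpha_n$ in absolute value.

Below, $r_n=o(n)$ satisfies $l_n/r_n\to0$ and $n\alpha_n/r_n\to0$.

**Condition $D''(u_n)$.** $\sum_{j=1}^{r_n-1}\mathbb P_A(X_j\le u_n<X_{j+1})\to0$.

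**Condition $AC(u_n)$.** $\lim_{k\to\infty}\limsup_n\mathbb P_A(k<T^+\le r_n)=0$.

Clearly $D''(u_n)$ implies $AC(u_n)$. For networks that vary with $n$, we use a spectral gap instead.

**Condition $G$.** There is $\delta>0$, independent of $n$, such that $\|Pf\|\le(1-\delta)\|f\|$ whenever $\mu(f)=0$.

### 2.1 The tail copula as an operator

Let $H=L^2(0,\infty)$ and $\iota=1_{(0,1]}$. The Mellin transform $\hat\eta(\omega)=\int_0^\infty\eta(x)x^{-1/2+i\omega}dx$ is the Fourier transform of $e^{z/2}\eta(e^z)$. It is therefore unitary from $H$ onto $L^2(d\omega/2\pi)$. A bounded, real, even function $W$ acts on $H$ by multiplying $\hat\eta$, and we denote this operator by $W$ too. Put $\mathcal G(W)=\exp\int\log W\,dm$.

Define $J:H\to L^2(\mu)$ by $J\eta=p^{-1/2}\eta(U/p)$. Then $\|J\eta\|\uparrow\|\eta\|$ as $p\downarrow 0$. Also $\mu(J\eta)\to0$, as is clear for bounded $\eta$ of bounded support and follows in general by density.

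**Lemma 1.** *If $\Lambda_k$ exists, then $J^*P^kJ$ converges weakly to an operator $K_k$, which is the multiplier $\psi_k$. Moreover $|\psi|\le\psi(0)$, and $\psi(0)<1$ unless $\Lambda=\min$.*

*Proof.* The operators $J^*P^kJ$ are self-adjoint contractions that preserve positivity. Their matrix elements between $1_{(0,x]}$ and $1_{(0,y]}$ tend to $\Lambda_k(x,y)$. Hence they converge weakly to an operator $K_k$ with the same three properties.

By homogeneity, $K_k$ commutes with dilations, so it is a Mellin multiplier $\tilde\psi_k$. The transform of $1_{(0,x]}$ is $x^{1/2+i\omega}/(\frac12+i\omega)$, and so

$$\Lambda_k(e^{z/2},e^{-z/2})=\int\tilde\psi_k(\omega)e^{i\omega z}\,m(d\omega).$$

The left side is even in $z$ and at most $e^{-|z|/2}$. Fourier inversion gives $\tilde\psi_k=\psi_k$, which is continuous. The same bound gives $\psi(0)\le1$, with equality only if $\Lambda=\min$.

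Write $K=K_1$. Positivity gives $|\langle x^{i\omega}\eta,Kx^{i\omega}\eta\rangle|\le\langle\eta,K\eta\rangle$ for $\eta\ge0$. Take $\eta$ to be the normalization of $x^{-1/2}1_{[1/L,L]}$. Then $|\hat\eta|^2/2\pi$ is a Fejér kernel, and letting $L\to\infty$ gives $|\psi(\omega)|\le\psi(0)$. ∎

**Lemma 2.** *Let $W$ be even, bounded, and bounded below by a positive constant.*

1. *The minimum of $\langle\eta,W\eta\rangle$ over $\eta=1$ on $(0,1]$ is $\mathcal G(W)$. The minimizer satisfies $W\eta=0$ on $(1,\infty)$.*
2. *The minimum over $\eta$ supported in $(0,1]$ with $\int\eta=1$ is also $\mathcal G(W)$. The minimizer satisfies $W\eta=\mathcal G(W)$ on $(0,1]$.*

*Proof.* The map $\zeta(\omega)=(\frac12+i\omega)/(\frac12-i\omega)$ carries $m$ to normalized arc length on the unit circle, and $|\hat\iota|^2d\omega/2\pi=m$. So the functions $\zeta^j\hat\iota$, $j\in\mathbb Z$, form an orthonormal basis. They are the Fourier transforms of the Laguerre functions on the two half-lines: those with $j\ge1$ span the image of $L^2(1,\infty)$, and those with $j\le0$ span the image of $L^2(0,1)$.

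The two problems are therefore to minimize $\int|1+\sum_ja_j\zeta^j|^2W\,dm$, with the sum over $j\ge1$ and over $j\le-1$ respectively. Szegő's theorem [10] states that this infimum is $\exp\int\log W\,dm$.

The quadratic form is equivalent to the squared norm, so the minimizers exist and are unique. They are real because $W$ is even. The remaining assertions are the first-order conditions. ∎

Let $\varphi$ be the minimizer in part 1 for $W=1-\psi$. If $\Lambda=\min$, set $\varphi=\iota$ and $\theta_\Lambda=0$. In all cases,

$$\varphi=1\text{ on }(0,1],\qquad\langle\varphi,(I-K)\varphi\rangle=\theta_\Lambda,\qquad(I-K)\varphi=0\text{ on }(1,\infty). \tag{3}$$

### 2.2 A variational formula for the hitting time

For $s\ge0$ let $\mathcal E_s(f)=\langle f,(1+s-P)f\rangle$. For $s>0$ define

$$c(s)=\min\{\mathcal E_s(f):f=1\text{ on }A\},\qquad\theta_n(s)=p^{-1}\min\{\mathcal E_s(g):g=1\text{ on }A,\ \mu(g)=0\}.$$

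Centring and rescaling any $f$ with $f=1$ on $A$ and $\mu(f)\ne1$ gives

$$p\,\theta_n(s)\le\mathcal E_s(f)/(1-\mu(f))^2. \tag{4}$$

The next lemma is a discounted form of the classical Dirichlet principle.

**Lemma 3.** *For $s>0$, and for any $f$ equal to $1$ on $A$,*

$$\mathbb E(1+s)^{-T}=\frac{p\theta_n(s)}{s+p\theta_n(s)},\qquad c(s)=(1+s)\,p\,\mathbb E_A\big[1-(1+s)^{-T^+}\big], \tag{5}$$

$$\mathcal E_s(f)-c(s)\le s^{-1}\|1_{A^c}(1+s-P)f\|^2. \tag{6}$$

*The EI exists and equals $\theta$ if and only if $\theta_n(\lambda p)\to\theta$ for every $\lambda>0$.*

*Proof.* Let $h(y)=\mathbb E_y(1+s)^{-T}$. Then $h=1$ on $A$ and $(1+s-P)h=0$ off $A$. Hence $\mathcal E_s(f)=\mathcal E_s(h)+\mathcal E_s(f-h)$, and

$$c(s)=\mathcal E_s(h)=\langle1_A,(1+s-P)h\rangle=\langle1,(1+s-P)h\rangle=s\mu(h).$$

Since $Ph(y)=\mathbb E_y(1+s)^{1-T^+}$, the third expression gives the second identity in (5).

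Next write $f=a+(1-a)g$ with $a=\mu(f)$; if $a=1$, then $\mathcal E_s(f)\ge s$. This gives

$$c(s)=\min_a\{sa^2+(1-a)^2p\theta_n(s)\}=\frac{s\,p\theta_n(s)}{s+p\theta_n(s)},$$

which is the first identity.

For (6), note that $s\|f-h\|^2\le\mathcal E_s(f-h)=\langle f-h,1_{A^c}(1+s-P)f\rangle$ and apply Cauchy–Schwarz. The last assertion follows from (5) and the continuity theorem for Laplace transforms. ∎

### 2.3 The sharp bound

Put $\varphi_t=\varphi(U_t/p)$ and

$$\Delta_n=p^{-1}\,\mathbb E\big[(\varphi_0-\varphi_1)(\varphi_2-\varphi_1);\ X_1\le u_n\big].$$

This depends only on the copula of three consecutive samples. By reversibility, $Y_0$ and $Y_2$ are conditionally i.i.d. given $Y_1$. Therefore

$$\Delta_n=\|1_{A^c}(I-P)J\varphi\|^2\ge0 .$$

**Theorem 1.** *Consider a reversible sampler with tail copula $\Lambda$.*

**(a)** *We have $\theta_\Lambda\le C'(1,1)-1$, with equality if and only if $\Lambda=\chi\min$. If the EI exists, then*

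$$\theta\le\theta_\Lambda-\tfrac12\limsup_n\Delta_n .$$

**(b)** *Under Condition $G$, the EI exists and equals $\theta_\Lambda$ if and only if $\Delta_n\to0$.*

**(c)** *The same equivalence holds for a fixed sequence with continuous marginal that satisfies $D(u_n)$ and $AC(u_n)$ for every $\tau>0$. Here $\Delta_n\to0$ is required for every $\tau$.*

*Proof.* We have $\int(1-\psi)\,dm=\langle\iota,(I-K)\iota\rangle=1-\chi$. Jensen's inequality gives $\theta_\Lambda\le1-\chi$, with equality exactly when $\psi$ is constant. That means $K=\chi I$, or $\Lambda=\chi\min$.

Let $f=\sqrt p\,J\varphi$. It equals $1$ on $A$, and $\mu(f)\to0$. Take $s=\lambda p$ and $g=(f-\mu(f))/(1-\mu(f))$. By Lemma 1 and (3),

$$\|g\|^2=O(p),\qquad\mathcal E_s(g)=p(\theta_\Lambda+o(1)).$$

Let $V=\{v:v=0\text{ on }A,\ \mu(v)=0\}$. Let $\rho$ be the orthogonal projection of $b=(1+s-P)g$ onto $V$, that is,

$$\rho=1_{A^c}\Big(b-\frac{\mu(b1_{A^c})}{1-p}\Big).$$

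Since $\mu(b)=0$, we have $|\mu(b1_{A^c})|=|\mu(b1_A)|\le\sqrt p\,\|b\|=O(p)$. Also $\|b-(I-P)f\|=o(\sqrt p)$. Hence $\|\rho\|^2=p(\Delta_n+o(1))$.

Let $g^*$ attain $\theta_n(s)$, and put $d=g-g^*\in V$. Optimality of $g^*$ gives

$$\mathcal E_s(g)-p\theta_n(s)=\mathcal E_s(d),\qquad\langle v,(1+s-P)d\rangle=\langle v,\rho\rangle\quad(v\in V).$$

Taking $v=\rho$ and using $1+s-P\le2+s$ gives $\mathcal E_s(d)\ge\|\rho\|^2/(2+s)$. Under Condition $G$, taking $v=d$ and using $\mathcal E_s(d)\ge\delta\|d\|^2$ gives $\mathcal E_s(d)\le\|\rho\|^2/\delta$. Thus

$$\theta_\Lambda-\Delta_n/\delta-o(1)\ \le\ \theta_n(\lambda p)\ \le\ \theta_\Lambda-\Delta_n/2+o(1), \tag{7}$$

where only the left inequality uses Condition $G$. With Lemma 3, this proves (a), (b), and the necessity in (c).

For the sufficiency in (c), suppose $\Delta_n\to0$ and now keep $s>0$ fixed. We have $\mathcal E_s(f)/p\to\theta_\Lambda+s\|\varphi\|^2$ and

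$$\|1_{A^c}(1+s-P)f\|\le\sqrt p\,\big(\sqrt{\Delta_n}+s\|\varphi\|\big).$$

By (6), all limit points of $c(s)/p$ lie in $[\theta_\Lambda,\ \theta_\Lambda+s\|\varphi\|^2]$. By (5), for every $k$,

$$\big(1-(1+s)^{-k}\big)\mathbb P_A(T^+>k)\le\frac{c(s)}{(1+s)p}\le\mathbb P_A(T^+>k)+ks .$$

Use the left inequality with $k=r_n$, and let $n\to\infty$ and then $s\to0$. This gives $\limsup\mathbb P_A(T^+>r_n)\le\theta_\Lambda$. In the same way, the right inequality gives $\liminf\mathbb P_A(T^+>k)\ge\theta_\Lambda$ for each fixed $k$. Condition $AC(u_n)$ then yields $\mathbb P_A(T^+>r_n)\to\theta_\Lambda$.

Finally, O'Brien's theorem [17, Theorem 2.1] states that, under $D(u_n)$ and $np\to\tau$,

$$\mathbb P\big(\max_{t\le n}X_t\le u_n\big)-\exp\{-\tau\,\mathbb P_A(T^+>r_n)\}\to0 .$$

Hence $\theta=\theta_\Lambda$. ∎

**Remark 1.** Expanding the logarithm gives $\theta_\Lambda=\exp\big(-\sum_{k\ge1}\langle\iota,K^k\iota\rangle/k\big)$. This is a Spitzer-type series for the multiplicative random walk with kernel $K$. Such series and their Fourier forms are classical [21], and Wiener–Hopf methods were applied to the EI of Markov chains in [22, 12]. Theorem 1 assumes neither that $X_t$ is Markov nor that a tail chain exists.

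**Remark 2.** Reversibility of the underlying chain cannot be dropped. Let $X_t=\max(aZ_{t-1},Z_t,aZ_{t+1})$, with $Z_t$ i.i.d. unit Fréchet and $0<a<1$. Then $\Lambda(x,y)=[\min(x,ay)+\min(ax,y)]/(1+2a)$ and $\theta=1/(1+2a)=1-\chi>\theta_\Lambda$.

The next theorem shows that the bound is all that $\Lambda$ reveals about $\theta$.

**Theorem 2.** *Let $\Lambda$ be the tail copula of some reversible sampler. For every $\theta\in[0,\theta_\Lambda]$ there is a fixed reversible sampler with continuous marginal, tail copula $\Lambda$, and EI $\theta$.*

*Proof.* If $\Lambda=\min$, take a sequence that is constant in time. Otherwise $\chi<1$.

The function $\Lambda$ is the distribution function of a symmetric measure on $(0,\infty)^2$ whose marginals are at most Lebesgue measure. Disintegration represents $K$ as a substochastic kernel. On $(0,1]$ put $\kappa(x)=1-K(x,(0,1])$. Then

$$C(dx,dy)=\Lambda(dx,dy)+\frac{\kappa(x)\kappa(y)}{1-\chi}\,dx\,dy$$

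is a symmetric probability on $(0,1]^2$ with uniform marginals and tail copula $\Lambda$.

*Construction.* Fix $w\in[0,1]$. The state space is the disjoint union of $(0,1]$ and $(0,1]^2$, with $\mu=(1-w)\,dx+wC$. Set $U(x)=U(x,y)=x$ and $X=1/U$. Define a substochastic kernel $P^\circ$ as follows:

- from $x$, move according to $K$ restricted to $(0,1]$;
- from $(x,y)$, move to $(y,x)$ with probability $1-\min(x,y)$.

This kernel is self-adjoint on $L^2(\mu)$. Extend $\kappa$ by $\kappa=1-P^\circ1$, and let

$$Pf=P^\circ f+\kappa\,\mu(\kappa f)/\mu(\kappa).$$

Then $P$ is a reversible Markov kernel. On $(0,px]\times(0,py]$, the law of $(U_0,U_1)$ has mass $(1-w)p\Lambda(x,y)+wp\Lambda(x,y)+O(p^2)$. So the tail copula is $\Lambda$.

Let $\mathcal E^\circ(v)=\langle v,(I-P^\circ)v\rangle$. Expanding the square shows that

$$\mathcal E_0(f)=\min_a\mathcal E^\circ(f-a),\qquad\text{attained at }a=\mu(\kappa f)/\mu(\kappa).$$

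We show that $\theta_n(\lambda p)\to(1-w)\theta_\Lambda$. By Lemma 3, this proves the theorem.

*Upper bound.* Take $f(x)=\varphi(x/p)$ and $f(x,y)=1\{\min(x,y)\le p\}$. The first part of the state space contributes $(1-w)p(\theta_\Lambda+o(1))$ to $\mathcal E^\circ(f)$, and the second contributes at most $2p^2$. Since $\|f\|^2=O(p)$, the bound follows from (4).

*Lower bound.* Let $g^*$ attain $\theta_n(\lambda p)$. Put $a=\mu(\kappa g^*)/\mu(\kappa)$ and $v=g^*-a$. By the upper bound, $\|v\|=O(1)$ and $\mathcal E^\circ(v)=O(p)$. Let $v_1$ be the restriction of $v$ to $(0,1]$, extended by zero to $(0,\infty)$. Then

$$\mathcal E^\circ(v)\ge(1-w)\langle v_1,(I-K)v_1\rangle+w\int\min(x,y)\,v^2\,dC .$$

Since $I-K\ge1-\psi(0)>0$, it follows that $v\to0$ in $\mu$-measure. Being bounded in $L^2$, it tends to $0$ in $L^1$, and so $a=-\mu(v)\to0$.

Now $v_1=1-a$ on $(0,p]$. Dilation and Lemma 2 give $\mathcal E^\circ(v)\ge(1-w)(1-a)^2p\,\theta_\Lambda$, as required. ∎

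### 2.4 An exact formula from the bivariate copulas at all lags

The following condition says that the near future of a high node is asymptotically determined by its rank.

**Condition $H$.** For every $k\ge1$ and $0<y\le1$,

$$\mathbb E_A\Big[\big(\mathbb P(U_k\le py\mid Y_0)-\partial_1\Lambda_k(U_0/p,y)\big)^2\Big]\to0 .$$

**Theorem 3.** *Assume Condition $G$ and that every $\Lambda_k$ exists. Let $S=1+\sum_{k\ge1}\psi_k$. If the EI exists, then*

$$1/\mathcal G(S)\le\theta\le\theta_\Lambda .$$

*Under Condition $H$, the EI exists and equals $1/\mathcal G(S)$.*

*Proof.* Condition $G$ and $\mu(J\eta)\to0$ give $|\psi_k|\le(1-\delta)^k$. For $\eta\in H$ and $s=\lambda p$, put

$$\xi=J\eta-\mu(J\eta),\qquad v=(1+s-P)^{-1}\xi=\sum_{k\ge0}(1+s)^{-k-1}P^k\xi .$$

Lemma 1 and dominated convergence give $\mathcal E_s(v)=\langle\xi,v\rangle\to\langle\eta,S\eta\rangle$. Since $\langle\xi,v\rangle\ge\|\xi\|^2/(2+s)$, we get $S\ge\frac12$.

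Now let $\eta$ be the minimizer in Lemma 2(2) for $W=S$, and write $\sigma=\mathcal G(S)$. If $g=1$ on $A$ and $\mu(g)=0$, then $\langle\xi,g\rangle=\sqrt p$. Cauchy–Schwarz for the form $\mathcal E_s$ gives $p\le\mathcal E_s(g)\mathcal E_s(v)$. Hence $\liminf\theta_n(\lambda p)\ge1/\sigma$. The upper bound $\theta\le\theta_\Lambda$ is Theorem 1(a).

Condition $H$ says that $\|1_A(P^kJ\eta'-JK_k\eta')\|\to0$ for $\eta'=1_{(0,y]}$. By density the same holds for $\eta$. Summing over $k$ and using $S\eta=\sigma$ on $(0,1]$, we get $\|1_A(v-\sigma/\sqrt p)\|\to0$.

Define $f=1$ on $A$ and $f=\sqrt p\,v/\sigma$ elsewhere. Then $\|f-\sqrt p\,v/\sigma\|=o(\sqrt p)$. Therefore $\mathcal E_s(f)=p/\sigma+o(p)$ and $\mu(f)\to0$. By (4) and Lemma 3, $\theta=1/\sigma$. ∎

### 2.5 Check of the conditions

*Formula (1) is a special case.* Suppose that $D(u_n)$ and $D''(u_n)$ hold for every $\tau$ and that $C'(1,1)$ exists. The first term of $D''(u_n)$ is $p^{-1}\|1_{A^c}P1_A\|^2$. Apply this at level $px$ and use Cauchy–Schwarz to get $\mathbb P(U_0\le px<U_1\le py)=o(p)$ for $x<y$. So $\Lambda$ exists and equals $\chi\min$. Then $\varphi=\iota$, and $\Delta_n$ is that same first term. Theorem 1(c) now gives (1).

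*A test with two bivariate copulas.* If $\psi_2=\psi^2$, then $\Delta_n\to0$. Indeed, by Lemma 1,

$$\|PJ\varphi-JK\varphi\|^2\to\langle\varphi,(K_2-K^2)\varphi\rangle=0,$$

and $1_{A^c}J(I-K)\varphi=0$ by (3).

*The spectral gap.* A fixed reversible chain that is geometrically ergodic satisfies Condition $G$ [19, Theorem 2.1].

## 3 Degree correlations

For RW on any finite undirected graph, $(X_0,X_1)$ is the pair of degrees at the ends of a uniformly chosen oriented edge. So $\theta_\Lambda$ is determined by the degree–degree distribution, and it bounds the EI on every network with that distribution. In [1] the walk is approximated by a Markov chain on degrees. Here we compute the EI of the walk itself on the standard local model of a degree-correlated random graph [16].

### 3.1 Description of the model

As in [1], start from a continuous symmetric law for the two ends $(x,x')$ of an edge. Assume that it lives on $(2,\infty)^2$ and has marginal $F$ with $\bar F=1-F>0$. Let $Q(x,\cdot)$ be the conditional law of $x'$. A vertex of *type* $x$ has degree $d(x)=\lceil x\rceil\ge3$.

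Build a random tree as follows. The root has type $x\sim F$ and $d(x)$ children. Every other vertex of type $x$ has $d(x)-1$ children. The children of a vertex of type $x$ have i.i.d. types with law $Q(x,\cdot)$.

Run RW from the root. Let $Y_t$ be the tree seen from the walker, and $X_t$ the type of the walker's position. For integer $u$, the event $X_t>u$ says exactly that the degree exceeds $u$. Seen from the edge joining the root to a uniformly chosen child, the tree is symmetric in the two ends. Hence $(Y_t)$ is stationary and reversible, as in [14].

We make three assumptions.

- **(Q1)** $Q$ has norm less than $1$ on the mean-zero functions in $L^2(F)$.
- **(Q2)** As $x\to\infty$, the ratio $\bar F(x')/\bar F(x)$ under $Q(x,\cdot)$ converges in law to some $R\in(0,\infty]$.
- **(Q3)** For each $M$, the laws $Q(x,\cdot)$ with $x\le M$ are tight. As $x\to\infty$, $Q(x,\cdot)$ converges in total variation on each bounded interval to a subprobability $q$.

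Let $b(x')$ be the probability, averaged over the tree, that a walk started at a non-root vertex of type $x'$ ever visits the parent of that vertex. The *backtracking probability* is $\beta=\int b\,dq$.

**Lemma 4.** *Under (Q1), the chain $(Y_t)$ satisfies Condition $G$.*

*Proof.* Let $f$ be a mean-zero function of the rooted tree, and $f'$ its value when the root is moved to the first child. Write $f=\bar f+g$, where $\bar f=\mathbb E[f\mid x]$ and $x$ is the type of the root.

Given $x$, the $d=d(x)$ branches at the root are i.i.d. Revealing a branch generation by generation splits its $L^2$ space into martingale differences indexed by $j\ge0$. Here $j=0$ gives the constants, and $j=1$ corresponds to the type of the child. Tensor products split the whole space into orthogonal parts indexed by $(j_1,\dots,j_d)$.

Let $\Pi_i$ project onto the parts with $j_i>\max_{l\ne i}j_l$. These projections are mutually orthogonal, and $g$ is symmetric in the branches. Hence $\|\Pi_1g\|^2\le\|g\|^2/3$.

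Put $a=\max_{l\ge2}j_l$ and $a'=\max(j_1-1,0)$. Given the types at both ends of the first edge, the descendants on its two sides are independent, and $a,a'$ are their martingale-difference indices. So exchanging the ends exchanges $a$ and $a'$.

Let $\Pi_>$ and $\Pi_<$ project onto $a>a'$ and $a<a'$. The inequality $a'\ge a$ holds exactly when $j_1>a$ or all indices vanish. Therefore $\Pi_>f=g-\Pi_1g$ and $\Pi_<f=\Pi_<\Pi_1g$. Since $\|\Pi_>f'\|=\|\Pi_<f\|$,

$$\|f\pm f'\|\ge\|\Pi_>f\|-\|\Pi_<f\|\ge\frac{\sqrt2-1}{\sqrt3}\,\|g\| .$$

By (Q1), $\|\bar f\|$ is at most a constant times $\|\bar f\pm\bar f'\|$, and $\|\bar f\pm\bar f'\|\le\|f\pm f'\|+2\|g\|$. So $\|f\|^2$ is at most a constant times $\|f\pm f'\|^2=2\langle f,(I\pm P)f\rangle$, for both signs. This is Condition $G$. ∎

### 3.2 EI for Random Walk sampling

**Theorem 4.** *Under (Q1)–(Q3), the EI of RW on the tree exists and equals*

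$$\theta=\exp\int\log\big(1-\beta-\psi(\omega)\big)\,m(d\omega),\qquad\psi(\omega)=\mathbb E\big[R^{-1/2-i\omega};R<\infty\big].$$

*Proof.* Fix $k$, and let the type of the root tend to infinity. Reveal types as the walk proceeds. A newly visited vertex then has a type drawn from $Q$ given the type of its parent, independently of the past. We use two facts.

1. During the first $k$ steps, a step from a vertex of degree $d$ goes to a previously visited vertex with probability at most $k/d$.
2. $\sup_xQ(x,\{\bar F(x')<\varepsilon\bar F(x)\})\to0$ as $\varepsilon\to0$. This follows from (Q2) for large $x$, and from tightness for bounded $x$.

Suppose the walker is at a vertex whose type $x$ tends to infinity. By fact 1, it moves to a new child, of type $x'$, with probability tending to one. Split according to whether the rank ratio is at most $L$, or $x'\le M$, or neither. Let $x\to\infty$ and then $L,M\to\infty$.

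- In the first case, the rank is multiplied by a copy of $R$ restricted to $R<\infty$. The new type also tends to infinity, so the walker does not return to the parent within $k$ steps.
- In the second case, $x'$ has limiting law $q$. This case occurs, and the walker first returns to the parent $j$ steps after leaving it, with limiting probability $\beta_j$. Here $\sum_{j\ge2}\beta_j=\beta$. After a return, the process starts afresh by fact 1.
- In the third case, the degree of the child diverges, so there is no return within $k$ steps.

In the last two cases, fact 2 shows that every rank seen in the child's subtree within $k$ steps, divided by $\bar F(x)$, tends to infinity in probability.

By induction on $k$, the ratio $U_k/U_0$ therefore converges in law to some $W_k\in(0,\infty]$. Let $\nu_k$ and $\nu$ be the laws of $W_k$ and $R$ restricted to $(0,\infty)$. With $*$ denoting multiplicative convolution,

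$$\nu_0=\delta_1,\qquad\nu_k=\nu*\nu_{k-1}+\sum_{j=2}^k\beta_j\nu_{k-j}.$$

Integrating over the rank of the root gives

$$\Lambda_k(x,y)=\int_0^x\mathbb P(vW_k\le y)\,dv=\mathbb E\min(x,y/W_k).$$

In particular $\mathbb EW_k^{-1}\le1$, and

$$\Lambda_k(e^{z/2},e^{-z/2})=\int w^{-1/2}e^{-|z+\log w|/2}\,\nu_k(dw).$$

By (2), it follows that

$$\psi_k(\omega)=\int w^{-1/2-i\omega}\,\nu_k(dw). \tag{8}$$

By Lemma 4, the series $S$ converges absolutely. Summing the recursion gives $S=1+(\psi+\beta)S$, so $S=1/(1-\beta-\psi)$.

It remains to check Condition $H$. Given the type $x$ of the root, $\mathbb P(U_k\le py\mid Y_0)$ is a function of $d(x)$ independent branches. The walk enters a given branch within $k$ steps with probability at most $k/d(x)$. Replacing that branch therefore changes the function by at most $k/d(x)$. By the Efron–Stein inequality [8], its conditional variance is at most $k^2/d(x)$, which tends to zero uniformly on $A$.

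Its conditional mean at $U_0=pv$ tends to $\mathbb P(vW_k\le y)=\partial_1\Lambda_k(v,y)$ for almost every $v$. Bounded convergence gives Condition $H$, and Theorem 3 completes the proof. ∎

**Remark 3.** In an uncorrelated network, $R=\infty$ and $q=F$. Then $\theta=1-\beta\le1-\int dF/d<1$, although $C'(1,1)-1=1$. Return corrections of this kind are familiar from first-visit estimates on random graphs [7].

**Remark 4.** Suppose finite graphs, rooted according to the stationary law of RW, converge locally to the tree. For each fixed integer threshold, $p$ and the law of $T$ converge. By a diagonal argument, Theorem 4 holds on these graphs for thresholds that grow slowly enough.

### 3.3 Extremal Index for bivariate Pareto degree correlation

The main example of [1] has joint tail $(1+z+z')^{-\gamma}$, where $z=(x-x_0)/\sigma_0$ and $\gamma,\sigma_0>0$. We take $x_0>2$. Its tail copula is $\Lambda(x,y)=(x^{-1/\gamma}+y^{-1/\gamma})^{-\gamma}$.

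On the degree state space of [1], RWJ with parameter $\alpha\ge0$ moves by $Q$ with probability $x/(x+\alpha)$. Otherwise it jumps to the law proportional to $F(dx')/x'$. It is reversible, with stationary law proportional to $(1+\alpha/x)F(dx)$. The case $\alpha=0$ is RW.

**Corollary 1.** *Let*

$$\theta(\gamma)=\exp\int\log\Big(1-\frac{|\Gamma(1+\gamma/2+i\gamma\omega)|^2}{\Gamma(1+\gamma)}\Big)\,m(d\omega).$$

*Then $\theta(\gamma)<1-2^{-\gamma}$, and no reversible sampler with the Pareto tail copula has a larger EI than $\theta(\gamma)$. This value is the EI of RW on the tree, and of RWJ on the degree state space for every $\alpha\ge0$.*

*Proof.* Under $Q$ we have $z'=B(1+z)$, where $B$ is independent of $z$ and $\mathbb P(B>b)=(1+b)^{-\gamma-1}$. So (Q2) and (Q3) hold with $R=B^{-\gamma}$ and $q=0$. The beta integral $\mathbb EB^t=\Gamma(1+t)\Gamma(1+\gamma-t)/\Gamma(1+\gamma)$ gives

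$$\psi(\omega)=|\Gamma(1+\gamma/2+i\gamma\omega)|^2/\Gamma(1+\gamma).$$

Thus $\theta_\Lambda=\theta(\gamma)$, and the first two assertions follow from Theorem 1(a).

Let $P_\alpha$ be the RWJ kernel and $V(z)=(1+z)^{\gamma/2}$. Then $P_\alpha V$ is bounded on bounded sets, and $P_\alpha V/V\to\mathbb EB^{\gamma/2}=\psi(0)<1$ as $z\to\infty$. The transition density is bounded below on bounded squares, so bounded sets are small and the chain is irreducible and aperiodic. The drift criterion [15, Theorem 15.0.1] gives geometric ergodicity, and hence Condition $G$.

For $\alpha=0$ this is (Q1). Theorem 4 with $\beta=0$ then settles the tree.

For RWJ, the stationary tail is regularly varying with index $-\gamma$, and the jump probability vanishes as $x\to\infty$. Hence $U_k/U_0$ converges in law to $(B_1\cdots B_k)^{-\gamma}$ as $X_0\to\infty$, with $B_i$ i.i.d. copies of $B$. As in (8), $\psi_k=\psi^k$. Section 2.5 and Theorem 1(b) give $\theta=\theta(\gamma)$. ∎

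**Remark 5.** The values in [1], obtained by assuming $D''(u_n)$, are $1-2^{-\gamma}$ for RW and a larger number for RWJ. Corollary 1 and Section 2.5 show that no reversible sampler with this tail copula satisfies $D(u_n)$ and $D''(u_n)$ together. For RW on the degree state space, the EI also follows, as a random walk expectation, from [11].

Numerical quadrature gives the values below. The strict inequality does not rely on them.

| $\gamma$ | $1-2^{-\gamma}$ | $\theta(\gamma)$ |
|---|---|---|
| 1 | 0.500 | 0.425 |
| 1.2 | 0.565 | 0.503 |

## 4 Application to the first hitting time

The bound controls the cost of a search even when the EI does not exist.

**Corollary 2.** *Every reversible sampler with tail copula $\Lambda$ satisfies $\liminf_n p\,\mathbb ET\ge1/\theta_\Lambda$.*

*Proof.* Since $sT\ge1-(1+s)^{-T}$, identity (5) with $s=\lambda p$ gives $p\,\mathbb ET\ge1/(\lambda+\theta_n(\lambda p))$. Apply the right inequality in (7), and let $\lambda\to0$. ∎

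For example, take Pareto degree correlation with $\gamma=1$. However the network is otherwise wired, a stationary RW asymptotically needs at least about $2.35/p$ steps on average to exceed the threshold. Formula (1) would predict $2/p$.

## 5 Conclusions

For reversible samplers, the bivariate tail copula determines exactly the interval $[0,\theta_\Lambda]$ of possible extremal indices. The value $C'(1,1)-1$ belongs to this interval only when the tail copula is a multiple of $\min(x,y)$. Under mild mixing, three consecutive samples decide whether the upper end is attained. On the local model of a degree-correlated graph, the EI is an explicit function of the degree–degree law. Two questions remain open: the analogous bound for PageRank, and the behaviour on finite random graphs at thresholds close to the maximal degree.
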